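# On the sequence length needed for perfect unsupervised classification via α-divergence trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision tree that minimizes Rényi α-divergences between empirical distributions is known to classify perfectly when the sequences are infinitely long. We determine how long they must be. Consider $N$ sequences of i.i.d. words from a vocabulary of size $d\le N^{1-\rho}$, with $\rho>0$ fixed, drawn from a fixed number of classes that have comparable sizes and are separated in total variation. With exactly optimal splits, the worst-case length needed for every class to be a node of the tree has order $\log N+d^{1-\alpha}(\log N)^\alpha$ when $\alpha\le1$, and $N^{1-1/\alpha}$ when $\alpha>1$.

## 1. Introduction

A collection of unlabeled documents can be organized by representing each one by its word frequencies and repeatedly dividing the collection into two homogeneous parts. Building on the decision trees of Priebe et al. (2004), Karakos et al. (2008) measured homogeneity by the α-divergence of the documents from a common centroid. They justified this choice by letting the document length $n$ tend to infinity. The criterion then becomes a concave functional of the class proportions, and when it is strictly concave an optimal split never divides a class.

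That limit makes no distinction between the orders α. It is also far from the intended application, in which a short text is written in a vocabulary of 10 000 words and its empirical distribution may bear little resemblance to the true one. We therefore ask how large $n$ must be, and whether the answer depends on α.

Suppose that there are $N$ sequences of i.i.d. words, that the vocabulary has size $d\le N^{1-\rho}$, and that there is a fixed number of classes, of comparable sizes and separated in total variation. Nothing else is assumed about the word probabilities. We show that, for exactly optimal splits, the worst-case threshold for perfect classification is

$$
n_\alpha^*=\begin{cases}\log N+d^{1-\alpha}(\log N)^{\alpha},&0<\alpha<1,\\ \log N,&\alpha=1,\\ N^{1-1/\alpha},&\alpha>1.\end{cases}\tag{1}
$$

Thus Kullback–Leibler divergence is the only member of the family for which logarithmic length always suffices. Smaller orders pay a power of the vocabulary size. Larger orders pay a power of the number of documents, even with a three-word vocabulary. When $N$ is a power of $d$ just above the first, the threshold is close to $d^{1-\min\{\alpha,1/\alpha\}}$, which is sublinear for every order. For $\alpha\neq 1$, we also show that below this length the first split can be no better than chance.

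Sublinear lengths lie outside the range in which empirical distributions are usually reliable. Plug-in estimation of Rényi entropy needs order $d^{\max\{1,1/\alpha\}}$ samples (Acharya et al., 2017), and common tests for classifying one sequence against two others require $d=o(n)$ for universal consistency (Kelly et al., 2013). The closest clustering results concern likelihood criteria, which correspond to $\alpha=1$. Bickel and Chen (2009) and Flynn and Perry (2015) treat global optimizers under block models. Dreveton et al. (2024) obtain the exact error exponent of Bregman clustering. They assume a good initialization, Chernoff information of larger order than the dimension and, for Poisson counts, intensities bounded below. The order $\log N$ is familiar from exact recovery in bipartite block models (Ndaoud et al., 2022). At $\alpha=1$ our contribution is a guarantee for the top-down tree that is uniform over word probabilities. For $\alpha\ne1$ we know of no earlier threshold.

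Section 2 collects the tools, and Section 3 describes the model and the tree. Section 4 constructs sources on which the tree fails below (1). Section 5 proves the main result, that it succeeds above (1).

The idea behind the proof is that the tree does not compare the true distributions. It compares *effective* distributions, proportional to the α-th power means of the word counts. These may be very close to one another, but above the threshold their separation still exceeds the noise.

## 2. Mathematical preliminaries

Operations on vectors indexed by the vocabulary $\mathcal X$ are coordinatewise, and $\vee$ denotes the maximum. For nonnegative vectors, $|U|=\sum_xU(x)$ and $H(U,V)=\|\sqrt U-\sqrt V\|_2$. Inner products are taken over the support of the first argument, and $\mathbf 1_x$ is the point mass at $x$. The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ denotes equality up to such constants.

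For a probability mass function (pmf) $P$ and a nonnegative vector $U$, let

$$
D_\alpha(P\|U)=\frac1{\alpha-1}\log\langle P^\alpha,U^{1-\alpha}\rangle,\qquad D_1(P\|U)=\langle P,\log(P/U)\rangle .
$$

Put $\psi(r)=(r^{1-\alpha}-1)/(1-\alpha)$, with $\psi=\log$ if $\alpha=1$, and define $\Lambda$ by $\Lambda(\psi(r))=\log r$. Then $D_\alpha(P\|U)=-\Lambda(\langle P,\psi(U/P)\rangle)$. The function $\Lambda$ is smooth and increasing, and it is concave if $\alpha\le1$. We use the following properties.

**(P1)** $D_\alpha(P\|U)$ is nonincreasing in $U$, and $D_\alpha(P\|sU)=D_\alpha(P\|U)-\log s$. For pmfs it is nondecreasing in α and at least $\min\{\alpha,1\}H^2(P,U)$ (van Erven and Harremoës, 2014).

**(P2)** Given pmfs $P_i$ and positive weights $p_i$ of sum one, a unique pmf $Q$ minimizes $\sum p_iD_\alpha(P_i\|Q)$. This *centroid* is supported on the union of the supports. It satisfies

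$$
Q^\alpha=\sum_ip_i\frac{P_i^\alpha}{\langle P_i^\alpha,Q^{1-\alpha}\rangle}\tag{2}
$$

and, for every pmf $U$,

$$
D_{\min\{\alpha,1\}}(Q\|U)\le\sum_ip_i\{D_\alpha(P_i\|U)-D_\alpha(P_i\|Q)\}\le D_{\alpha\vee1}(Q\|U)\tag{3}
$$

(Nakiboğlu, 2019, Lemma 13). Multiplying (2) by $Q^{1-\alpha}$ writes $Q$ as an average of pmfs, the $i$th of which has the support of $P_i$.

**(P3)** If $U,U'\ge\kappa P$ with $\kappa>0$, and $|U|,|U'|\le2$, then

$$
|D_\alpha(P\|U)-D_\alpha(P\|U')|\le C_\kappa\Big\{H(U,U')\big(H(U,P)+H(U',P)\big)+\big||U|-|U'|\big|\Big\}.\tag{4}
$$

Indeed, the derivative of $P\psi(U/P)-U$ with respect to $\sqrt U$ is $2\sqrt U((P/U)^\alpha-1)=O(|\sqrt U-\sqrt P|)$. Also $\langle P,\psi(U/P)\rangle$ lies in $[\psi(\kappa),\psi(2)]$, where $\Lambda$ is Lipschitz.

**(P4)** Let $U,Q$ be pmfs, $h=H(U,Q)$, $\kappa\le1/64$ and $U'=U\vee\kappa Q$. Then

$$
|U'|-1\le4\kappa h^2,\qquad H(U,U'/|U'|)\le4\sqrt\kappa\,h\le h/2.\tag{5}
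$$

The first bound holds because $Q\le4(\sqrt Q-\sqrt U)^2$ where $U<\kappa Q$. For the second, $H^2(U,U')\le|U'|-1$, and $U'/|U'|$ is the pmf nearest to $U'$.

**(P5)** Let $K$ be binomial with $n$ trials and mean $t$. Write $\bar t=t\vee1$ and $a=a(t)=(\mathrm EK^\alpha)^{1/\alpha}$. For $p\ge2$,

$$
a^\alpha\asymp t\,\bar t^{\,\alpha-1},\qquad \mathrm E|K^\alpha-a^\alpha|^p\le C_p\,t\,\bar t^{\,p(\alpha-1/2)-1}.\tag{6}
$$

For $t<1$ this follows from $\Pr(K\ge1)\ge t/2$ and $\mathrm EK^q\le C_qt$. For $t\ge1$ it follows from $\Pr(K\ge t/2)\ge c$, $\mathrm E|K-t|^q\le C_qt^{q/2}$ and $|K^\alpha-t^\alpha|\le Ct^{\alpha-1}|K-t|(1+K/t)^\alpha$. Moreover, $a(t)/t^{\min\{1,1/\alpha\}}$ is nondecreasing, since

$$
t\,\frac{d}{dt}\mathrm EK^\alpha=\mathrm E\big[K\big(K^\alpha-(K-1)_+^\alpha\big)\big]\ge\min\{\alpha,1\}\,\mathrm EK^\alpha .
$$

**(P6)** Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). For a sum of nondecreasing functions of the individual counts, the expectation of any convex function is therefore at most its value for independent counts (Shao, 2000). After separating coefficients by sign, we may thus bound moments and exponential moments of $\sum_xc_xK(x)^\alpha$ as in the independent case. We also use the inequality of Rosenthal (1970) for independent centered variables:

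$$
\mathrm E\Big|\sum X_j\Big|^p\le C_p\Big\{\Big(\sum \mathrm EX_j^2\Big)^{p/2}+\sum \mathrm E|X_j|^p\Big\},\qquad p\ge2.
$$

**(P7)** If $M_i$ are independent positive semidefinite $d\times d$ matrices with $\|M_i\|\le r$ and $\|\sum \mathrm EM_i\|\le s$, then $\Pr(\|\sum M_i\|\ge e^2s)\le de^{-s/r}$ (Tropp, 2012).

## 3. The splitting criterion for sequences of finite length

Fix $\alpha>0$ and $\pi,\delta,\rho\in(0,1)$. Constants may depend on these four numbers. Everything else may vary as $N\to\infty$, subject to the following.

1. The vocabulary has size $d$, with $3\le d\le N^{1-\rho}$.
2. There are $N$ sequences, with fixed hidden labels. Class $y$ contains $\pi_yN$ of them, where $\pi_y\ge\pi$.
3. The sequences are independent. One of class $y$ consists of $n$ i.i.d. words with pmf $W_y$.
4. Distinct classes satisfy $\frac12\|W_y-W_{y'}\|_1\ge\delta$.

Let $K_i$ be the vector of word counts of sequence $i$, and let $\hat P_i=K_i/n$. Following Karakos et al. (2008), the divergence of a set $A$ of sequences is

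$$
D_\alpha(A)=\min_Q\sum_{i\in A}D_\alpha(\hat P_i\|Q),
$$

where $Q$ ranges over pmfs. An *optimal split* of a node $S$ is a partition into nonempty sets $A_1,A_2$ that minimizes $D_\alpha(A_1)+D_\alpha(A_2)$. The tree is grown from the whole collection by optimal splits until only singletons remain.

**Definition 1.** The tree is *perfect* if every class is one of its nodes, however ties are broken.

With two classes, the tree is perfect exactly when the partition into classes is the only optimal split of the root.

## 4. Sources on which the criterion fails

In this section $N$ is even and there are two classes of size $N/2$. We fix pmfs $V_1,V_2$ with full support on $\{1,2\}$ whose total variation distance exceeds δ.

### 4.1. Loss of perfect classification

**Theorem 1.** *If $n/n^*_\alpha\to0$, there are $W_1,W_2$ satisfying the assumptions of Section 3 for which, with probability tending to one, the partition into classes is not an optimal split.*

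**Proof.** Put $c_1=-1/(2\log(1-\delta))$, and let $U_1,U_2$ be the centroids of the two classes.

*Case 1: $\alpha\le1$ and $n\le c_1\log N$.* Take $W_y=(1-\delta)\mathbf 1_0+\delta\mathbf 1_y$. A sequence consists entirely of the word 0 with probability at least $N^{-1/2}$. With probability tending to one, each class contains such a sequence and also a different one.

Suppose that the class partition is optimal and, by symmetry, that $U_1(0)\ge U_2(0)$. Moving an all-zero sequence from class 2 to class 1 does not increase the cost at $(U_1,U_2)$. Hence $U_1$ is also the centroid of the enlarged set. Subtracting the two instances of (2) gives $U_1=\mathbf 1_0$, which contradicts the support statement in (P2).

*Case 2: $\alpha<1$ and $n>c_1\log N$.* The hypothesis now gives $(n/d)^{1/\alpha-1}=o(n^{-1}\log N)$. Let $\tau=c_2\log N$, where $c_2\le1/4$ is small enough that $\tau/n\le(1-\delta)/2$. Take $W_2=\mathbf 1_0$. Let $W_1$ give mass $\tau/n$ to the word 1, spread mass δ uniformly over $d-2$ *minor* words, and give the rest to the word 0.

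Call a sequence *good* if $\hat P_i(0)\ge(1-\delta)/4$. By the Chernoff and Markov inequalities, class 1 has the following properties with probability tending to one:

- the fraction of sequences that are not good is at most $e^{-cn}$;
- at least half of the sequences have $K_i(1)\ge\tau/2$;
- every minor word has average count at most $Cn/d$;
- some good sequence $i_0$ omits the word 1.

For the last property, note that each sequence qualifies with probability at least $\frac12e^{-2\tau}\ge\frac12N^{-1/2}$.

Let $s_i=\langle\hat P_i^\alpha,U_1^{1-\alpha}\rangle\le1$. By (2), $U_1(0)\ge c$ and $U_1(1)\ge c\tau/n$. Hence $s_i\ge c$ for good $i$. For a minor word, (2) then gives

$$
U_1(x)\le Cn^{-\alpha}(n/d)\,U_1(x)^{1-\alpha}+g(x),
$$

where $g$ is the contribution of the other sequences and $|g|\le e^{-cn}$. Therefore $U_1(x)\le Cn^{-1}(n/d)^{1/\alpha}+2g(x)$. By Hölder's inequality the minor words contribute at most $C(n/d)^{1/\alpha-1}+(2|g|)^{1-\alpha}=o(\tau/n)$ to $s_{i_0}$. Consequently

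$$
s_{i_0}\le\hat P_{i_0}(0)^\alpha(1-c\tau/n)+o(\tau/n)<\hat P_{i_0}(0)^\alpha .
$$

So $i_0$ is strictly closer to $U_2=\mathbf 1_0$ than to $U_1$, and the class partition is not optimal.

*Case 3: $\alpha>1$.* Choose $\lambda\to\infty$ with $\lambda=o(Nn^{-\alpha/(\alpha-1)})$. Take $W_y=(1-p)V_y+p\mathbf 1_0$, where $p=\lambda/(nN)$. The number $b_y$ of sequences of class $y$ containing the word 0 satisfies $b_y/\lambda\to1/2$ in probability. By (P2), $u_y=U_y(0)$ lies in $(0,2b_y/N]$. Also $U_1(1),U_1(2)\ge c$, because the mean $\bar P$ of the $\hat P_i$ in class 1 tends to $V_1$ and $D_1(\bar P\|U_1)\le\log3$, by convexity and (P1).

Move those $b_2$ sequences to class 1, and replace the centroids by $U_1+u_2\mathbf 1_0$ and $U_2-u_2\mathbf 1_0$. Normalizing these vectors costs

$$
(N/2+b_2)\log(1+u_2)+(N/2-b_2)\log(1-u_2)\le2b_2u_2=o(\lambda).
$$

Sequences without the word 0 are otherwise unaffected. For a sequence of class $y$ that contains it, put $c_i=\frac\alpha{\alpha-1}\log\hat P_i(0)$. Its old cost is at least $c_i-\log u_y$. Its new cost is $c_i-\log(u_1+u_2)+o(1)$, since $n^{-\alpha}(u_1+u_2)^{1-\alpha}\to\infty$. The total falls by at least $\min\{b_1,b_2\}\log4-o(\lambda)>0$. ■

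### 4.2. Splits that ignore the classes

Put $\gamma_\alpha=1-\min\{\alpha,1/\alpha\}$.

**Theorem 2.** *Let $\alpha\ne1$, $n\to\infty$ and $n=o(d^{\gamma_\alpha})$. There are $W_1,W_2$ satisfying the assumptions of Section 3 for which, with probability tending to one, every optimal split of the root sends $N/4+o(N)$ sequences of each class to each child.*

**Proof.** Define $p$ by $(1-p)^n=1/2$. Both sources spread mass $p$ uniformly over a set $\mathcal E$.

- If $\alpha<1$, then $\mathcal E=\{0\}$, and the remaining mass of the two sources is uniform on disjoint sets of $\lfloor(d-1)/2\rfloor$ words.
- If $\alpha>1$, then $\mathcal E=\mathcal X\setminus\{1,2\}$, and the remaining mass is $(1-p)V_y$.

Let $G$ be the set of sequences containing a word of $\mathcal E$. With probability tending to one, $G$ contains $N/4+o(N)$ members of each class, and each word occurs at most twice its expected number of times in the collection. We claim that then, uniformly over pmfs $U$ and with $u=U(\mathcal E)$,

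$$
\frac1N\Big\{\sum_iD_\alpha(\hat P_i\|U)-D_\alpha(G)-D_\alpha(G^c)\Big\}\ge-\frac12\log\{u(1-u)+o(1)\}.\tag{7}
$$

On $G^c$, conditioning $U$ on $\mathcal E^c$ saves $-\log(1-u)$ per sequence. It remains to save $-\log(u+o(1))$ on average on $G$.

If $\alpha<1$, use $\mathbf 1_0$. This saves at least $-\frac1{1-\alpha}\log(u^{1-\alpha}+r_i)$, where $r_i=\sum_{x\ne0}K_i(x)^\alpha U(x)^{1-\alpha}$. The average of $r_i$ is at most $C(n/d)d^\alpha=o(1)$, and Jensen's inequality applies.

If $\alpha>1$, use the normalization of $U|_{\mathcal E}+\varepsilon(\mathbf 1_1+\mathbf 1_2)$. With $x_i\in\mathcal E$ a word of sequence $i$, this saves at least

$$
-\log(u+2\varepsilon)-\frac{\log(1+r_i^{\alpha-1})}{\alpha-1},\qquad r_i=n^{\alpha/(\alpha-1)}U(x_i)/\varepsilon .
$$

The average of $r_i$ is at most $Cn^{\alpha/(\alpha-1)}/(\varepsilon d)$, which tends to zero if $\varepsilon\to0$ slowly. Since $\log(1+r^{\alpha-1})\le Cr^{\min\{1,\alpha-1\}}$, (7) follows.

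Now let $(A_1,A_2)$ be optimal, with centroids $U_1,U_2$ and $\lambda=|A_1|/N$. For $U=\lambda U_1+(1-\lambda)U_2$, the left side of (7) is at most the binary entropy of λ, by (P1). Hence $\lambda\to1/2$. For $U=(U_1+U_2)/2$, it is at most $\log2-N^{-1}\sum g_i$, where

$$
g_i=D_\alpha(\hat P_i\|U_j)-D_\alpha(\hat P_i\|U_1+U_2)\ge0\qquad(i\in A_j).
$$

For this $U$ we conclude that $\sum g_i=o(N)$ and $u\to1/2$.

If $\alpha<1$, let $G^*=G$ and $x^*=0$. If $\alpha>1$, let $G^*=G^c$ and let $x^*$ minimize $U$ on $\{1,2\}$. For all but $o(N)$ members of $G^*$, the word $x^*$ supplies a fixed fraction of $\langle\hat P_i^\alpha,U^{1-\alpha}\rangle$. This follows from $\sum r_i=o(N)$ in the first case and from the law of large numbers in the second.

Choose $j$ with $U_j(x^*)\le U(x^*)$. Any such member lying in $A_j$ has $g_i\ge c$. Thus all but $o(N)$ members of $G^*$ lie in the other child. As $\lambda\to1/2$, the split agrees with $\{G,G^c\}$ up to $o(N)$ sequences. ■

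## 5. Perfect classification above the threshold

**Theorem 3.** *Under the assumptions of Section 3, suppose that $n/n_\alpha^*\to\infty$. With probability tending to one, whenever $S$ is a union of two or more classes, every optimal split of $S$ consists of two unions of classes. In particular, the tree is perfect.*

**Corollary 1.** *Under the same assumptions, let $n\sim d^\gamma$ and $N\sim d^s$, with $N$ even and $s>1$. If $0<\gamma<\gamma_\alpha$, the root split can be asymptotically independent of the labels. If $\gamma>\gamma_\alpha$, the tree is perfect with probability tending to one, for every $s$ when $\alpha\le1$ and for $s<\gamma/\gamma_\alpha$ when $\alpha>1$. When $\alpha>1$ and $s>\gamma/\gamma_\alpha$, it can fail to be perfect.*

**Remark 1.** The theorem concerns exact minimization of the criterion. It does not cover local search, smoothing, projections, the choice of a stopping rule, or vocabularies larger than the collection.

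**Remark 2.** Strict concavity of the order-α mutual information is not assumed. It fails, for example, when $\alpha=1$ and the $W_y$ are affinely dependent. Lemma 2 takes its place.

**Remark 3.** Two devices are borrowed. Controlling misplaced points through a spectral norm follows Kumar and Kannan (2010). Decoupling a point from an estimate by leaving it out is used, for instance, by Abbe et al. (2020).

**Proof of Theorem 3.** There are boundedly many choices of $S$, so we fix one. From now on $y$ ranges over the classes in $S$. We write *w.o.p.* for "with probability at least $1-N^{-p}$, for any prescribed $p$ and all large $N$", and constants may depend on $p$. Polynomially many such events may be intersected. All $o(\cdot)$ terms are uniform in the sequences, sets and vectors concerned.

### 5.1. Effective distributions

Let $t_0=N^{-1+\rho/2}$. A word is *frequent* for class $y$ if $nW_y(x)\ge t_0$, and *rare* otherwise. Put $a_y(x)=a(nW_y(x))$ on frequent words and $a_y(x)=0$ on rare ones. Define

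$$
L_y=|a_y|,\qquad\mu_y=a_y/L_y,\qquad J_y(U)=D_\alpha(\mu_y\|U),\qquad\sigma=\max_{y,y'}H(\mu_y,\mu_{y'}).
$$

The separation σ may tend to zero, so errors must be measured against $\sigma^2$.

**Lemma 1.** *For every $y$, $L_y\sigma^2/(\log N+N^{1-1/\alpha})\to\infty$. If $\alpha=1$, then $\sigma\ge c$.*

**Proof.** Let $M=n\min\{1,(n/d)^{1/\alpha-1}\}$ if $\alpha\le1$, and $M=n$ otherwise. The hypothesis on $n$ gives $M/(\log N+N^{1-1/\alpha})\to\infty$. Take two classes with $L_y\le L_{y'}$. Then

$$
L_y\sigma^2\ge\sum_x\Big(\sqrt{a_y}-\sqrt{a_{y'}L_y/L_{y'}}\Big)^2\ge\sum_x\big(\sqrt{a_y}-\sqrt{a_{y'}}\big)_+^2 .
$$

The words with $W_{y'}\le(1-\delta/2)W_y$ and $W_y\ge\delta/(4d)$ have $W_y$-mass at least $\delta/4$, and they are frequent for $y$. On them (P5) gives $a_{y'}\le(1-c)a_y$ and $a_y\ge cMW_y$. Hence $L_{y'}\sigma^2\ge L_y\sigma^2\ge cM$. If $\alpha=1$, then also $L_y\le n=M$. ■

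For a nonempty set $\mathcal A$ of classes, let $Q_{\mathcal A}$ be the centroid of the $\mu_y$, $y\in\mathcal A$, with weights proportional to $\pi_y$. Put $f(\mathcal A)=\sum_{y\in\mathcal A}\pi_yJ_y(Q_{\mathcal A})$. Comparison with the arithmetic mean, using (4), shows that $f(\mathcal A)\le C\sigma^2$. The denominators in (2) are therefore of order one, and

$$
Q_{\mathcal A}\asymp\sum_{y\in\mathcal A}\mu_y,\qquad H(Q_{\mathcal A},\mu_y)\le C\sigma\quad\text{for all }y.\tag{8}
$$

Let $R$ be the centroid of all the classes in $S$, and $f_0$ the corresponding value of $f$. Let $\Psi\le f_0$ be the minimum of $\sum_y\pi_yJ_y(U_{j(y)})$ over pmfs $U_1,U_2$ and assignments $j(y)\in\{1,2\}$.

**Lemma 2.** *There is $c_0>0$ such that, if pmfs $U_1,U_2$ satisfy $\sum_y\pi_yJ_y(U_{j(y)})\le\Psi+c_0\sigma^2$, then $j$ takes both values and*

$$
J_y(U_{3-j(y)})\ge J_y(U_{j(y)})+c_0\sigma^2\quad\text{for all }y.
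$$

**Proof.** Some class has $H(\mu_y,R)\ge\sigma/2$. Giving it its own centroid shows that $f_0\ge\Psi+c\sigma^2$. For small $c_0$, every assignment within $2c_0\sigma^2$ of Ψ therefore takes both values.

Suppose that the inequality fails for $y$. Both placements of $y$ are then within $2c_0\sigma^2$ of Ψ, so the sets $\mathcal A_1,\mathcal A_2$ of other classes assigned to 1 and 2 are nonempty. Put $\eta=\sqrt{c_0}\,\sigma$. By (3), for each $l\in\{1,2\}$, $U_l$ is within $O(\eta)$ of both $Q=Q_{\mathcal A_l\cup\{y\}}$ and $Q'=Q_{\mathcal A_l}$.

By (4) and (8), the denominators in (2) of the classes in $\mathcal A_l$ agree for $Q$ and $Q'$ up to factors $1+O(\eta)$. If $p\ge\pi$ is the weight of $y$ in $Q$, it follows that for some $s\asymp1$,

$$
p\,(s\mu_y)^\alpha=Q^\alpha-(1-p)(1+O(\eta))\,Q'^\alpha .
$$

Thus $|(s\mu_y/Q)^\alpha-1|\le C(\eta+|(Q'/Q)^\alpha-1|)$ on the support of $Q$. Both ratios are bounded, and $|r^\alpha-1|\asymp|\sqrt r-1|$ for bounded $r$. Hence $H(s\mu_y,Q)=O(\eta)$, and so $H(\mu_y,Q)=O(\eta)$.

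This holds for both $l$, so $Q_{\mathcal A_1\cup\{y\}}$ and $Q_{\mathcal A_2}$ are within $O(\eta)$ of each other. Use their midpoint for all classes. The upper bound in (3), together with (4) at order $\alpha\vee1$, gives $f_0\le\Psi+Cc_0\sigma^2$. This is a contradiction for small $c_0$. ■

### 5.2. Fluctuations within a class

Fix a class and drop its subscript. Write $t=nW$, $m=L\sigma^2$ and $u=LU$, and let $\sum'$ denote summation over frequent words. Call $U$ *admissible* if $U\ge\kappa\mu$ and $|U|\le2$. Call it *near* if also $H(U,\mu)\le C_1\sigma$. Here $\kappa,C_1>0$ are arbitrary fixed numbers, on which the constants of this subsection may depend. Put

$$
\zeta_i(U)=\frac1L{\sum}'(K_i^\alpha-a^\alpha)\,a^{1-\alpha}\psi(u/a).
$$

**Lemma 3.** (a) *For each fixed near $U$, w.o.p. $\zeta_i(U)=o(\sigma^2)$. If $\alpha<1$, the condition $U\ge\kappa\mu$ is not needed.*

(b) *W.o.p., for all admissible $U$, all near $U'$ and all sets $B$ of $b$ sequences of the class,*

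$$
\sum_{i\in B}|\zeta_i(U)-\zeta_i(U')|\le\varepsilon_N\big(\sigma h\sqrt{bN}+bh^2\big),\qquad h=H(U,U'),
$$

*where $\varepsilon_N\to0$, and $\varepsilon_N\le N^{-c}$ if $\alpha>1$.*

**Proof.** (a) We use (P6) and the bound $\sum(\sqrt u-\sqrt a)^2\le Cm$.

If $\alpha=1$, then $L\zeta_i$ is the centered sum of $n$ i.i.d. variables $X$ with $\mathrm Ee^{|X|}\le3+1/\kappa$. Since $m\asymp n$, Bernstein's inequality suffices.

If $\alpha>1$, put $\beta=t_0^{1/\alpha-1}$, so that $1\le\beta\le N^{-c}m$ by Lemma 1. The vector $g=\psi(u/a)$ is bounded, and $\sum'g^2a\le Cm$. By (6), the $p$th absolute moment of a term of $L\zeta_i$ is at most $C_p(g^2a)^{p/2}$ if $t\ge1$, and at most $C_p\,g^2a\,\beta^{p-1}$ if $t<1$. Rosenthal's inequality gives $\mathrm E|L\zeta_i|^p\le C_p(\beta m)^{p/2}$, and we apply Markov's inequality with $p$ large.

If $\alpha<1$, then $a\le t$, and the coefficients are proportional to $w=u^{1-\alpha}-a^{1-\alpha}$. With $q=u\vee a$ we have $w^2\le4q^{1-2\alpha}(\sqrt u-\sqrt a)^2$. Fix $T\ge4$, and consider first the words with $u\le T\bar t$. For integers $K,K'\ge0$,

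$$
|K^\alpha-K'^\alpha|\le\bar t^{\,\alpha-1}\big(|K-t|+|K'-t|\big).
$$

Let $|\lambda|\le1/T$ and $\theta=\lambda w\bar t^{\,\alpha-1}\in[-1,1]$. Symmetrization and (6) give

$$
\log \mathrm Ee^{\lambda w(K^\alpha-a^\alpha)}\le\log \mathrm E\cosh(2\theta(K-t))\le C\theta^2t\le C\lambda^2(q/\bar t)^{1-\alpha}(\sqrt u-\sqrt a)^2 .
$$

These bounds sum to at most $CT\lambda^2m$. As $m/\log N\to\infty$, such words contribute $o(m)$ w.o.p.

Over the remaining words, $\sum u\le Cm$ and $\sum t\le Cm/T$. Their total count is at most $2Cm/T$ w.o.p., so by Hölder's inequality they contribute at most $CT^{-\alpha}m$. Since $T$ is arbitrary, (a) follows.

(b) Define

$$
(\omega,\nu)=\begin{cases}\big((a+m)^{1/2-\alpha},\ m^{1-2\alpha}\big),&\alpha<1/2,\\ \big(a^{1/2-\alpha},\ 1\big),&1/2\le\alpha\le1,\\ \big(a^{1/2-\alpha},\ \beta\big),&\alpha>1,\end{cases}
$$

and let $\Xi_i=(K_i^\alpha-a^\alpha)\omega$ on frequent words. In each case $\nu=o(m)$ and $t\,\bar t^{\,2\alpha-2}\omega^2\le C\nu$. By (6) and (P6), the covariance matrix of $\Xi_i$ has norm at most $C\nu$.

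For any fixed $\gamma>0$, (6) and Markov's inequality show that w.o.p. $\Xi_i^2\le N^\gamma\nu(1+K_i/t)$ in every coordinate. The sum $\sum'K_i/t$ consists of $n$ independent terms in $[0,1/t_0]$ and has mean at most $d\le1/t_0$. It is therefore at most $N^\gamma/t_0$ w.o.p. Taking γ small gives $\|\Xi_i\|^2\le\nu N^{1-\rho/4}$ w.o.p. Applying (P7) to the vectors truncated at this norm, we obtain w.o.p.

$$
\Big\|\sum_i\Xi_i\Xi_i^{\mathsf T}\Big\|\le C\nu N.
$$

The derivative of $a^{1-\alpha}\psi(u/a)$ with respect to $\sqrt u$ is $2u^{1/2-\alpha}$. If $\alpha\ge1/2$, this is at most $C\omega$. Then $L(\zeta_i(U)-\zeta_i(U'))$ is the inner product of $\Xi_i$ with a vector that does not depend on $i$ and has norm at most $C\sqrt Lh$. By the Cauchy–Schwarz inequality, the sum in (b) is at most $C\sqrt{\nu/m}\,\sigma h\sqrt{bN}$.

If $\alpha<1/2$, nearness gives $u'=LU'\le C(a+m)$. The same argument applies to the words with $u\le T(a+m)$, with a constant depending on $T$. On the other words $u\ge4u'$ if $T$ is large. Also, w.o.p. $K_i\le C(a+m)$ everywhere, by Chernoff's inequality. Each of these words thus contributes at most

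$$
C(a+m)^\alpha u^{1-\alpha}\le CT^{-\alpha}(\sqrt u-\sqrt{u'})^2
$$

to $L|\zeta_i(U)-\zeta_i(U')|$. Together they add at most $CT^{-\alpha}bh^2$ to the sum, and again $T$ is arbitrary. ■

We now pass to the divergences themselves. Let $z_i=(K_i/L)^\alpha$. For $\alpha\ne1$ put

$$
Z_i={\sum}'z_i\mu^{1-\alpha},\qquad r_i(U)=\frac1{(1-\alpha)Z_i}\sum_{x\text{ rare}}z_i(x)U(x)^{1-\alpha}.
$$

For $\alpha=1$ put $Z_i=n/L$ and $r_i(U)=\sum_{x\text{ rare}}\hat P_i(x)\log U(x)$. Only words occurring in sequence $i$ enter these sums. W.o.p. $Z_i=1+o(\sigma)$. For $\alpha\ne1$ this is Lemma 3(a) at $U=(1+\sigma/2)\mu$, and for $\alpha=1$ it follows from $n-1\le L\le n$. Define

$$
\ell_i(U)=-\Lambda\Big(Z_i^{-1}{\sum}'z_i\mu^{1-\alpha}\psi(U/\mu)+r_i(U)\Big).
$$

This differs from $D_\alpha(\hat P_i\|U)$ by a quantity independent of $U$. Optimal splits therefore minimize $F(A_1)+F(A_2)$, where $F(A)=\min_Q\sum_{i\in A}\ell_i(Q)$. With $v(U)=\langle\mu,\psi(U/\mu)\rangle$, the error $e_i=\ell_i-J$ satisfies

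$$
e_i=\Lambda(v)-\Lambda(v+\Delta_i+r_i),\qquad\Delta_i=\frac{\zeta_i+(1-Z_i)v}{Z_i}.\tag{9}
$$

On admissible vectors $v$ is Lipschitz with respect to $H$, and $v(\mu)=0$. Hence, w.o.p.,

$$
\begin{aligned}
\Delta_i(U)&=o(\sigma^2)&&\text{for fixed near }U,\\
|\Delta_i(U)-\Delta_i(U')|&\le2|\zeta_i(U)-\zeta_i(U')|+o(\sigma)H(U,U')&&\text{for admissible }U,U'.
\end{aligned}\tag{10}
$$

Say that $U$ *covers* $i$ if $U(x)\ge\kappa N^{-1/\alpha}/L$ on every rare word occurring in sequence $i$. The expected number of rare occurrences in a sequence is at most $dt_0\le N^{-\rho/2}$, so w.o.p. there are at most $C$. We claim that, for admissible $U$,

$$
r_i(U)\le o\big(\sigma^2+H^2(U,\mu)\big),\qquad\text{and}\qquad r_i(U)\ge-o(\sigma^2)\ \text{ if $U$ covers }i.\tag{11}
$$

By Lemma 1, this follows from three estimates.

- If $\alpha<1$, then $0\le r_i\le Cm^{-\alpha}\sigma^{2\alpha}H^{2-2\alpha}(U,\mu)$, because $U(x)\le H^2(U,\mu)$ on rare words.
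- If $\alpha=1$, then $r_i\le C/n$, and covering gives $r_i\ge-Cn^{-1}\log(nN)$.
- If $\alpha>1$, then $r_i\le0$, and covering gives $r_i\ge-CN^{1-1/\alpha}/L$.

**Lemma 4.** *W.o.p. the following hold for all admissible $U$ and all sets $B$ of $b$ sequences of the class. Here $U'$ is near, $h=H(U,U')$ and $\Theta=b\sigma^2+\sigma h\sqrt{bN}+bh^2$.*

(a) *If $U'$ is fixed, or independent of the sequences of the class, then $\sum_Be_i(U)\ge-o(\Theta)$.*

(b) *Suppose that $U'$, which may depend on the data, covers each $i\in B$ and satisfies $e_i(U')\le o(\sigma^2)$ there. If $U\ge\kappa U'$, then $\sum_Be_i(U)\le o(\Theta)$.*

**Proof.** Write $\xi_i=|\zeta_i(U)-\zeta_i(U')|$, and recall that $v\in[\psi(\kappa),\psi(2)]$.

(a) By (10) and (11), $\Delta_i(U)+r_i(U)\le2\xi_i+o(\sigma^2+h^2)$. If $\alpha\le1$, concavity of Λ gives $-e_i(U)\le C\xi_i+o(\sigma^2+h^2)$. If $\alpha>1$, the same bound holds when $\xi_i$ is below a small constant. Otherwise we use $\langle z_i,U^{1-\alpha}\rangle\ge2^{1-\alpha}(n/L)^\alpha$ and $L\le C(n+d)$, which give $-e_i(U)\le C\log N\le C\xi_i\log N$. In every case Lemma 3(b) applies, its polynomial rate absorbing the logarithm.

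(b) The hypothesis, (9) and (11) imply $\Delta_i(U')\ge-o(\sigma^2)$. Since $U$ covers $i$ with constant $\kappa^2$, we obtain $\Delta_i(U)+r_i(U)\ge-2\xi_i-o(\sigma^2+h^2)$. Moreover $\ell_i(U)\le\ell_i(U')-\log\kappa\le C$. When $e_i(U)>0$, both arguments of Λ in (9) thus lie in a fixed compact part of its domain. Hence $e_i(U)\le C\xi_i+o(\sigma^2+h^2)$, and Lemma 3(b) applies. ■

Note that Θ is at most $2(N\sigma^2+bh^2)$, and also at most $2(b\sigma^2+Nh^2)$.

### 5.3. Empirical centroids

From here on, $\kappa\le1/64$ is a small fixed number, the constants $c,C$ do not depend on it, and all statements hold w.o.p. For a pmf $U$, let $\bar U$ be the normalization of $U\vee\kappa R$.

Suppose that $A$ is contained in the union of the classes in $\mathcal A$. Add $\sum_yN^{-1/\alpha}/L_y$ to every coordinate of $Q_{\mathcal A}$. The added mass is $o(\sigma^2)$ by Lemma 1. The resulting vector is fixed, is near for each class in $\mathcal A$, and covers every sequence. By (9)–(11),

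$$
F(A)\le Nf(\mathcal A)+o(N\sigma^2).\tag{12}
$$

Next let $A\subseteq S$ be arbitrary, with $b_y$ members of class $y$. Let $U$ be any pmf and $h=H(U,R)$. Apply Lemma 4(a) to $U\vee\kappa R$ with $U'=R$. By (5), the members of class $y$ have total loss at least

$$
b_yJ_y(\bar U)-4\kappa b_yh^2-o(N\sigma^2+b_yh^2).
$$

Also $h\le2H(\bar U,R)$ by (5), so $h^2\le C(J_y(\bar U)+\sigma^2)$. Therefore

$$
\sum_{i\in A}\ell_i(U)\ge(1-C\kappa)\sum_yb_yJ_y(\bar U)-C\kappa N\sigma^2.\tag{13}
$$

Finally, (3), (5) and (8) give the implication

$$
\sum_{y\in\mathcal A}\pi_yJ_y(\bar U)\le f(\mathcal A)+C\kappa\sigma^2\quad\Longrightarrow\quad H(U,Q_{\mathcal A})\le C\sqrt\kappa\,\sigma .\tag{14}
$$

**Lemma 5.** *Let $A$ be the union of the classes in $\mathcal A$, with centroid $U_A$. Then $H(U_A,Q_{\mathcal A})=o(\sigma)$, and $U_A\ge c\mu_y$ for $y\in\mathcal A$. Moreover, $U_A$ covers every $i\in A$ with constant $c$, and $e_i(U_A)\le o(\sigma^2)$.*

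**Proof.** The first assertion follows from (12)–(14), since κ is arbitrary. It remains true after any two or fewer sequences are removed from $A$.

Let $A'$ be $A$ with at most one sequence removed. Let $U$ be its centroid, $s_i=\langle z_i,U^{1-\alpha}\rangle$, and $\bar z$ the average of $z_i$ over $A'$. By (2), $U^\alpha$ is the average of $z_i/s_i$. Since $Nt_0=N^{\rho/2}$, Rosenthal's inequality and (6) give

$$
c\sum_{y\in\mathcal A}\mu_y^\alpha\le\bar z\le C\sum_{y\in\mathcal A}\big(\mu_y^\alpha+t_0L_y^{-\alpha}\big).\tag{15}
$$

We show that $s=\max_{i\in A'}s_i$ is bounded. Below, $y$ is the class of $i$.

If $\alpha\ge1$, the inequality $U^\alpha\ge\bar z/s$ gives $s_i\le s^{1-1/\alpha}\langle z_i,\bar z^{1/\alpha-1}\rangle$. By (15), frequent words contribute at most $CZ_i$ to this inner product. Since $\bar z\ge z_i/N$, rare words contribute at most $CN^{1-1/\alpha}/L_y=o(1)$. Hence $s^{1/\alpha}\le C$.

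If $\alpha<1$, let $U^\circ$ be the centroid of $A'\setminus\{i\}$, which is independent of sequence $i$. Adding the optimality inequalities for $U$ and $U^\circ$ gives $\ell_i(U)\le\ell_i(U^\circ)$. By Lemma 3(a), the first assertion and (8),

$$
s_i\ge\langle z_i,(U^\circ)^{1-\alpha}\rangle\ge\langle\mu_y^\alpha,Q_{\mathcal A}^{1-\alpha}\rangle-o(1)\ge c.
$$

Thus $U^\alpha\le C\bar z$. By (15), $U\le CQ^+$, where $Q^+=Q_{\mathcal A}+\sum_{y'}t_0^{1/\alpha}/L_{y'}$ is fixed and near. Lemma 4(a), with $B=\{i\}$, gives $\ell_i(U)\ge\ell_i(Q^+)-C\ge-C$. This means that $s_i\le C$.

In both cases $U^\alpha\ge c\bar z$. With (15) and $\bar z\ge z_i/N$, this proves the lower bound and the covering property.

For the last assertion, let $U^\circ$ be the centroid of $A\setminus\{i\}$. Form $U^+$ by adding $N^{-1/\alpha}/L_y$ on each rare word of sequence $i$. The added mass η satisfies $N\eta=o(\sigma^2)$. Using $U^+/|U^+|$ as a candidate centroid for $A$ gives

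$$
F(A\setminus\{i\})+\ell_i(U_A)\le F(A)\le F(A\setminus\{i\})+\ell_i(U^+)+N\eta .
$$

Now $U^\circ$ is near and independent of sequence $i$, so $\Delta_i(U^+)=\Delta_i(U^\circ)=o(\sigma^2)$. Also $r_i(U^+)=o(\sigma^2)$ by (11). Hence $\ell_i(U^+)=J_y(U^\circ)+o(\sigma^2)$, which equals $J_y(U_A)+o(\sigma^2)$ by (4). ■

### 5.4. No sequence is misplaced

Let $(A_1,A_2)$ be any optimal split of $S$, with centroids $U_1,U_2$. Let $j(y)$ minimize $J_y(\bar U_j)$. By (12) the cost of the split is at most $N\Psi+o(N\sigma^2)$. By (13),

$$
\sum_y\pi_yJ_y(\bar U_{j(y)})\le\Psi+C\kappa\sigma^2 .
$$

For small κ, Lemma 2 shows that both sets $\mathcal A_l=\{y:j(y)=l\}$ are nonempty. Write $Q_l=Q_{\mathcal A_l}$. Since $\Psi\le f(\mathcal A_1)+f(\mathcal A_2)$, (14) gives $H(U_l,Q_l)\le C\sqrt\kappa\,\sigma$. Replacing $\bar U_l$ by $Q_l$ can only lower the displayed sum, so Lemma 2 also gives

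$$
J_y(\bar U_{3-l})\ge J_y(Q_l)+c_0\sigma^2\qquad(y\in\mathcal A_l).\tag{16}
$$

Let $A_l^*$ be the union of the classes in $\mathcal A_l$, with centroid $U_l^*$. Put $h=\max_lH(U_l,U_l^*)$, which is at most $C\sqrt\kappa\,\sigma$ by Lemma 5. Let $U_l'=U_l\vee\kappa_0U_l^*$, where $\kappa_0=\min\{\alpha,1\}/64$. By (3) and (5),

$$
\sum_l\sum_{i\in A_l^*}\ell_i(U_l')\ge F(A_1^*)+F(A_2^*)+cNh^2 .
$$

For $y\in\mathcal A_l$, let $B_y$ consist of the $b_y$ sequences of class $y$ that lie in $A_{3-l}$. Since $\ell_i(U_l)\ge\ell_i(U'_l)$, optimality of $(A_1,A_2)$ implies

$$
0\ge cNh^2+\sum_l\sum_{y\in\mathcal A_l}\sum_{i\in B_y}\big\{\ell_i(U_{3-l})-\ell_i(U_l')\big\}.\tag{17}
$$

Apply Lemma 4(a) to $U_{3-l}\vee\kappa R$, with $U'=U^*_{3-l}\vee\kappa R$. The latter is one of boundedly many vectors, each determined by classes other than $y$, and the two vectors are within $h$ of each other. Together with (5), this gives

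$$
\sum_{i\in B_y}\ell_i(U_{3-l})\ge b_y\{J_y(\bar U_{3-l})-C\kappa\sigma^2\}-o(b_y\sigma^2+Nh^2).
$$

By Lemma 5 we may also apply Lemma 4(b) to $U_l'$, with $U'=U_l^*$. Together with (4), whose constant here depends on $\kappa_0$ but not on κ, this gives

$$
\sum_{i\in B_y}\ell_i(U_l')\le b_y\{J_y(Q_l)+C\sqrt\kappa\,\sigma^2\}+o(b_y\sigma^2+Nh^2).
$$

Substitute these two bounds and (16) into (17). With $b=\sum_yb_y$,

$$
0\ge(c-o(1))\,Nh^2+\big(c_0-C\sqrt\kappa-o(1)\big)\,b\sigma^2 .
$$

For small κ and large $N$, this forces $b=0$. Hence $(A_1,A_2)=(A_1^*,A_2^*)$, and both children are unions of classes. Induction down the tree shows that every class is a node. ■
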